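# Filtered Search for Submodular Maximization: A Simpler Proof of the Approximation Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Chen and Weinberger (2015) showed that filtered search (FS) with a critically admissible (CA) heuristic maximizes a non-negative submodular function over any down-monotone constraint to within any chosen factor $\alpha\in[0,1]$. Their analysis rests on two separate inductions: a loop invariant for the heap, and the modular upper bound for submodular functions, which they quote. In this paper, we replace both by the choice of one minimal set. Deleting a single element from this set shows that it reaches the heap, and its key gives the bound. The proof uses only the definitions, keeps the full generality of the theorem, and also shows that FS always returns a solution.

## 1 Introduction

Many selection tasks in machine learning, such as placing sensors (Krause et al., 2008) and summarizing documents (Lin and Bilmes, 2010), ask for a feasible set on which a submodular function is large.

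Let $U$ be a finite set. We call $g:2^U\to\mathbb{R}$ *submodular* if

$$g(A)+g(B)\ \ge\ g(A\cap B)+g(A\cup B)\qquad\text{for all }A,B\subseteq U. \tag{1}$$

Let $g$ be non-negative and submodular, but not necessarily monotone. Let $\mathcal F\subseteq 2^U$ be a non-empty family of feasible sets that is *down-monotone*, *i.e.* closed under taking subsets. The problem is to find a feasible set whose value is close to

$$g^*=\max_{S\in\mathcal F}\ g(S).$$

For monotone $g$ and a cardinality constraint, the greedy algorithm attains the fixed factor $1-1/e$ (Nemhauser et al., 1978). The FS framework of Chen et al. (2015) instead lets the user choose the factor $\alpha$, at the price of possibly exponential running time. Their main result (their Theorem 2) is that FS attains this factor with every CA heuristic.

Their proof has two independent parts. One follows the run from its start and maintains the invariant that the heap holds some subset of an optimal solution $S^*$. The other shows that every subset of $S^*$ has a large key, using a bound of Nemhauser et al. (1978) that is proved by a second induction.

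In this paper, we work backwards from $S^*$ and choose a single set that is minimal subject to two requirements: the search never closes it, and its modular estimate is at least $g^*$. The estimate is then large by definition. It only remains to see that the set is pushed onto the heap, and this takes one inequality.

## 2 The Filtered Search (FS) Framework

The definitions and the algorithm in this section are those of Chen et al. (2015). We write $S+x$ for $S\cup\{x\}$, $S-x$ for $S\setminus\{x\}$, and $g(x|S)=g(S+x)-g(S)$.

**Definition 1 States and successors.** *A state is a set $S\in\mathcal F$. Its successors are the feasible sets $S+x$ with $x\notin S$.*

**Definition 2 Evaluation function.** *Given $\alpha\in[0,1]$ and a heuristic $h:\mathcal F\to[0,\infty)$, the key of a state $S$ is $f(S)=g(S)+\alpha h(S)$.*

**Algorithm 1** Filtered search

```
1  start with an empty closed list and an empty max heap; push ∅
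2  while the heap is not empty do
3      pop a state S with the largest key f(S)    // ties are arbitrary
4      if h(S) = 0 then return S
5      if S is not on the closed list then
6          put S on the closed list
7          push every successor of S
```

We call a state *closed* if line 6 is applied to it at some point of the run.

### 2.1 Critical Admissibility

**Definition 3 Critical admissibility (CA).** *A heuristic $h$ is critically admissible if the following holds at each state $S$.*

1. *If no successor of $S$ has a larger value of $g$, then $h(S)=0$.*
2. *Otherwise,*

$$h(S)\ \ge\ \sum_{x\in X} g(x|S)\qquad\text{whenever } S\cup X\in\mathcal F. \tag{2}$$

Inequality (2) holds in the first case as well. There each $S+x\subseteq S\cup X$ is feasible, so no term of the sum is positive.

### 2.2 Optimality with CA Heuristics

**Theorem 1** (Chen et al., 2015, Theorem 2) *For every $\alpha\in[0,1]$ and every CA heuristic $h$, Algorithm 1 returns a feasible set $T$ with $g(T)\ge\alpha g^*$.*

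**Proof:** Fix a run and an optimal solution $S^*$. For $P\subseteq S^*$, define the modular estimate

$$m(P)=g(P)+\sum_{x\in S^*\setminus P} g(x|P).$$

Choose an inclusion-minimal $P\subseteq S^*$ such that

$$P\text{ is not closed}\qquad\text{and}\qquad m(P)\ge g^*. \tag{3}$$

Such a set exists because $S^*$ satisfies (3): we have $m(S^*)=g^*$, and the first CA condition gives $h(S^*)=0$, so $S^*$ never gets past line 4.

We claim that $P$ is pushed. If $P=\emptyset$, this is line 1. Otherwise take any $y\in P$. Then

$$m(P-y)\ =\ g(P)+\sum_{x\in S^*\setminus P} g(x|P-y)\ \ge\ m(P)\ \ge\ g^*. \tag{4}$$

The equality uses $g(P-y)+g(y|P-y)=g(P)$. The first inequality holds term by term, by (1) with $A=P$ and $B=P-y+x$. By the minimality of $P$, the state $P-y$ must be closed, so line 7 pushes its successor $P$.

Since $P$ is not closed, it stays on the heap until a pop that triggers the return in line 4. Such a pop occurs, because each state pushes its successors at most once and so the loop cannot run forever. The returned state $T$ therefore has $h(T)=0$ and $f(T)\ge f(P)$. Using $g(P)\ge 0$, (2) and (3) in turn, we obtain

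$$g(T)=f(T)\ \ge\ f(P)\ \ge\ \alpha\big(g(P)+h(P)\big)\ \ge\ \alpha\, m(P)\ \ge\ \alpha g^*. \qquad\blacksquare \tag{5}$$

**Remarks.** The proof allows several optimal solutions and needs no separate case for $T=S^*$. Chen et al. also describe a version of line 7 that skips successors already on the closed list. The proof covers that version unchanged, because $P$ is never on the list.

### 2.3 Relaxed Heuristics and Non-submodular Functions

Chen et al. obtain two further guarantees (their Theorems 4 and 3) by modifying their proof. Both remain available from ours.

**Corollary 1** *Let $0<\beta\le 1$, and let $h$ satisfy Definition 3 with the right side of (2) multiplied by $\beta$. Then Algorithm 1 attains the factor $\alpha$ with the heuristic $h/\beta$, and the factor $\alpha\beta$ with $h$.*

**Proof:** The heuristic $h/\beta$ is CA, so Theorem 1 gives the first claim. The inputs $(\alpha,h)$ and $(\alpha\beta,h/\beta)$ define the same keys and the same stopping test, which gives the second. ■

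**Corollary 2** *Let $g$ be non-negative. In place of (1), assume that $g$ has submodularity ratio $\gamma\in[0,1]$ (Das and Kempe, 2011), in the sense that*

$$\sum_{x\in X}g(x|L)\ \ge\ \gamma\,[\,g(L\cup X)-g(L)\,]$$

*for all disjoint $L,X$ with $L\cup X\in\mathcal F$. Then Algorithm 1 with a CA heuristic attains the factor $\alpha\gamma$.*

**Proof:** As Chen et al. observe, the assumption gives $m(Q)\ge(1-\gamma)g(Q)+\gamma g^*\ge\gamma g^*$ for every $Q\subseteq S^*$. Use this in place of (4), and replace $g^*$ by $\gamma g^*$ in (3) and (5). ■

## 3 Related Work

The closest work is the proof of Chen et al. (2015), and we know of no other published proof of Theorem 1 in its full generality. The final comparison (5) is theirs, and it follows the usual pattern for weighted $A^*$, an algorithm due to Pohl (1970). Our contribution is the way $P$ is obtained. The two proofs compare as follows.

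| Step | Chen et al. (2015) | Section 2.2 |
|---|---|---|
| $P$ is on the heap | Induction over iterations, tracking a largest subset of $S^*$ and the closed list | One deletion, (4) |
| $m(P)\ge g^*$ | A quoted lemma, proved by a second induction | Part of the choice (3) |
| A set is returned | Left implicit | Follows from the same $P$ |

Their induction also relies on the assertion that a suitable successor is not yet on the closed list. In our proof, $P$ is not closed by construction.

One can shorten the original proof with classical tools. Following Hart et al. (1968, Lemma 1), fix a path from $\emptyset$ to $S^*$ and take its first state that is not closed. This removes the loop invariant, but it says nothing about the key of that state. For the key, one must still quote or derive by telescoping the bound of Nemhauser et al. (1978),

$$g(B)\le g(A)+\sum_{x\in B\setminus A}g(x|A)\qquad (A\subseteq B).$$

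Even this shortened argument therefore passes along a chain twice, once to locate the state and once to bound it. The choice (3) does both jobs together, with no path, no ordering of $S^*$ and no telescoping sum.

The individual ingredients are classical. Inequality (4) is the one-element step behind the bound of Nemhauser et al., and iterating it would recover that bound. In the language of Hart et al., it says that $m-g$ is a *consistent* heuristic on the subsets of $S^*$, although $h$ itself need not be consistent. The idea that a heuristic only has to be controlled along an optimal path appears in Dechter and Pearl (1985) and in Karpas and Domshlak (2012).

Later work on search for submodular maximization has concentrated on speed for particular constraints. Sakaue and Ishihata (2018) accelerate best-first search for monotone functions under a knapsack constraint, using a new stopping rule and better upper bounds. Woydt et al. (2024) and Münch and Raach (2025) give exact solvers for cardinality and knapsack constraints, respectively. In contrast, Theorem 1 concerns the original algorithm with an arbitrary CA heuristic and an arbitrary down-monotone constraint.

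## 4 Conclusion

The approximation bound of FS follows from one minimal choice, one deletion inequality and one comparison of keys. The original argument was already short, so the gain is mainly in structure: its two inductions become a single step, and no outside lemma is needed.
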